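# MOMENTUM-GUIDED SAMPLING CAN MAKE ZEROTH-ORDER ADAM ASCEND: A COUNTEREXAMPLE AND A NEARLY SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Momentum-Aware Perturbation Sampling (MAPS) tilts zeroth-order (ZO) queries toward the optimizer's momentum. It is proposed for any momentum-based optimizer, including ZO-Adam, but its convergence proof covers only an update without preconditioning. We determine how far that guarantee extends to Adam. Consider one block of dimension $d$, guided with strength $\lambda$ on a random fraction $\alpha$ of the steps, where $\alpha\lambda<1$. If $\lambda\alpha^{5/6}\min\{d,1/(1-\beta_1)\}$ exceeds an absolute constant, we construct a smooth, convex, Lipschitz problem with two samples on which **the loss tends to infinity almost surely**. The problem depends on $\beta_1,\lambda,\alpha$, but works for every initial point, constant step size and perturbation radius, and every $\beta_2<1$ close enough to one. Conversely, if the same quantity is below an inverse logarithmic factor, tuned MAPS-ZO-Adam converges for smooth Lipschitz sample losses whose mean is bounded below. When $1-\beta_1\le 1/d$, the two conditions match up to absolute constants. For $d\ge10^4$, the counterexample covers the strongest gating setting searched for MAPS-ZO-Adam at $\beta_1=0.96$, though not at the value $0.9$ used in those experiments.

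## 1 INTRODUCTION

Zeroth-order methods fine-tune large models from loss values alone (Malladi et al., 2023). A pair of evaluations measures one directional derivative, so the choice of direction matters. Several methods bias that choice toward the momentum (Jiang et al., 2024; Behric et al., 2026).

MAPS (Anonymous, 2026) makes this idea a separate module, which replaces the sampler and keeps the update rule. Its two instantiations use LOZO-M and ZO-Adam. Theorem 4.3 of that paper proves convergence of the first for every momentum coefficient and every mean guidance strength $\tilde\lambda<1$. The second is evaluated only experimentally.

One might expect the theorem to carry over. A guided estimator multiplies the gradient, on average, by a positive definite matrix. So does Adam when $\beta_2$ is close to one. Either operation preserves descent, but their composition need not. Whether it fails depends on the two matrices, and the algorithm generates both from its own history.

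We show that it can fail, and identify when. Our contributions are the following.

- **A counterexample that raising $\beta_2$ does not repair.** Under an explicit condition on $(d,\beta_1,\lambda,\alpha)$, MAPS-ZO-Adam diverges on a smooth convex Lipschitz problem for all $\beta_2$ near one. Unguided ZO-Adam, suitably tuned, converges on the same problem (Theorems 4.2 and 4.3).
- **A nearly matching guarantee.** For one block and smooth Lipschitz samples, we locate the largest safe guidance strength. It is determined up to absolute constants when $1-\beta_1\le1/d$. Otherwise it is determined up to a logarithm, for polynomially bounded gradients (Corollary 4.4).
- **A separation between gating and weakening.** The LOZO-M bound depends on guidance only through $\tilde\lambda=\alpha\lambda$. The threshold for Adam depends on $\alpha^{5/6}\lambda$. At the same $\tilde\lambda$, frequent weak guidance can be safe while rare strong guidance diverges.

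## 2 RELATED WORK

**Convergence and Divergence of Adam.** Reddi et al. (2018) make Adam (Kingma & Ba, 2015) fail by balancing frequent small gradients against a rare large one, and we borrow this form of noise. Heilman & Mohanty (2026) extend the failure to all $\beta_1,\beta_2<1$. Both choose the problem after $\beta_2$. For a fixed problem, taking $\beta_2$ close to one restores convergence to a small neighborhood of stationarity (Défossez et al., 2022; Zhang et al., 2026). Staib et al. (2019) observe that the example of Reddi et al. disappears when the second moment is known exactly. Our example is built on the exact stationary second moment, so this remedy does not apply. Our positive result uses the idea, from Staib et al. and Zhang et al., of comparing the second moment with its expectation.

**Guided Perturbation Sampling.** Maheswaranathan et al. (2019) note that a guided estimator is a descent direction in expectation. Meier et al. (2019) and Cheng et al. (2021) track the squared cosine between a historical direction and the gradient, and a recursion of that type appears in Lemma B.1. ConMeZO (Behric et al., 2026) samples around the momentum without preconditioning. Ryabchenko et al. (2026) show that guidance bias creates conflicting step-size requirements. In our example the mean update itself points uphill. We know of no earlier result of this kind for a guided sampler.

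**Products of Positive Definite Matrices.** The condition-number criterion for $AB+BA$ to be positive definite goes back to Strang (1962); see also Nicholson (1979). Our instance uses the extremal planar configuration for that criterion. The work lies in showing that the algorithm produces this configuration.

## 3 PRELIMINARIES

Let $f(x)=\mathbb E_\xi F(x;\xi)$ on $\mathbb R^d$, with $d\ge4$. As in the analysis of Anonymous (2026), we study one block. In their notation, put $\lambda=\lambda_{\max}\in[0,1]$ and $\alpha=pq$, and assume $\tilde\lambda=\alpha\lambda<1$. Write $\beta=\beta_1\in[0,1)$ and $h=1-\beta$. Fix $\epsilon\in(0,1]$ and a warmup length $W\ge0$.

At step $t$, draw $U_t\sim\mathcal N(0,I_d)$, $b_t\sim\mathrm{Bernoulli}(\alpha)$ and $\xi_t$ independently. Let $P_t=\sqrt d\,m_t/\|m_t\|$ if $\|m_t\|>\epsilon$, and $P_t=0$ otherwise. Starting from $m_0=0$, MAPS-ZO-Adam is

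$$\lambda_t=\lambda b_t\mathbf 1\{t>W,\ \|m_{t-1}\|>\epsilon\},\qquad S_t=\sqrt{1-\lambda_t}\,U_t+\sqrt{\lambda_t}\,P_{t-1},$$

$$\hat g_t=\frac{F(x_t+\mu S_t;\xi_t)-F(x_t-\mu S_t;\xi_t)}{2\mu}S_t,\qquad m_t=\beta m_{t-1}+h\hat g_t,$$

$$\hat v_t=\sum_{j=1}^t\omega_{t,j}\hat g_j^2,\qquad H_t=\operatorname{diag}\frac1{\sqrt{\hat v_t}+\epsilon},\qquad x_{t+1}=x_t-\eta_t\frac{H_tm_t}{1-\beta^t}.$$

Squares and roots act coordinatewise, and $\omega_{t,j}=\beta_2^{t-j}/\sum_{i=1}^t\beta_2^{t-i}$. For $\beta_2<1$ this is Adam's bias-corrected second moment. We also allow $\beta_2=1$, the uniform average used by AdaGrad. With several blocks and a gate resampled at every step, a loss that depends on only one block gives this same recursion.

Let $\mathcal F_t$ be the history through step $t$. We repeatedly use

$$\omega_{t,j}\le\omega_{t,t}\le1-\beta_2+\frac1t,\qquad \|S_t\|^2\le d+\|U_t\|^2,\qquad \mathbb E[\|S_t\|^2\mid\mathcal F_{t-1},b_t]=d.\tag{1}$$

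## 4 METHODOLOGY

### 4.1 HOW GUIDANCE REVERSES THE UPDATE

Suppose that almost every sample has its gradient along a unit vector $e$, and that a rare sample cancels this component on average. The momentum usually leans toward $e$. The query matrix $\Sigma=\mathbb E[SS^\top]$ therefore stretches $e$, although $e$ is a noise direction.

Now put half of the squared mass of $e$ on the first coordinate and spread the rest evenly. Queries are large in the first coordinate, so Adam's preconditioner $H$ shrinks it. The axes of $H$ and $\Sigma$ then differ by $45^\circ$. If both effects are strong enough, some $g$ satisfies $g^\top H\Sigma g<0$.

### 4.2 THE HARD INSTANCE

Define

$$A_*=\frac{(1+\beta)d}{2\beta+h(d+6)},\qquad \zeta=\lambda(A_*-1),\qquad \kappa_\Sigma=1+\alpha\zeta,\qquad \kappa_H=\sqrt{\frac{d-1}{2(d+4)}\cdot\frac{\alpha(1+\zeta)^2}{1+\alpha\zeta}}.$$

Our divergence condition is

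$$\zeta>0\quad\text{and}\quad \gamma:=(\sqrt{\kappa_\Sigma}-1)(\sqrt{\kappa_H}-1)-2>0.\tag{2}$$

Let $e_1$ be the first basis vector and $e_\circ=(0,1,\dots,1)/\sqrt{d-1}$. Set

$$e=\frac{e_1+e_\circ}{\sqrt2},\qquad g=\frac{\sqrt{\kappa_H}\,e_1-e_\circ}{\sqrt{1+\kappa_H}},\qquad f(x)=\phi(\langle g,x\rangle),$$

where $\phi(y)=y^2/2$ for $|y|\le1$ and $\phi(y)=|y|-1/2$ otherwise. For an integer $k\ge2$, take two samples:

$$F(x;0)=k\langle e,x\rangle,\qquad F(x;1)=k^2f(x)-(k^3-k)\langle e,x\rangle,\qquad \Pr(\xi=1)=k^{-2}.\tag{3}$$

Their mean is $f$, whose minimum is $0$. Both samples are convex, $k^2$-smooth and $2k^3$-Lipschitz.

### 4.3 THEORETICAL ANALYSIS

**Assumption 4.1.** *Every $F(\cdot;\xi)$ is $L$-smooth and $G$-Lipschitz, and $f$ is bounded below.*

This implies the assumptions that Anonymous (2026) places on the objective. Their guarantee for MAPS-LOZO-M therefore applies to (3).

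**Theorem 4.2 (Divergence).** *Assume (2). There is an integer $k$, bounded by a fixed polynomial in $d$, $1/h$, $1/(1-\tilde\lambda)$ and $1/\gamma$, and there are $\bar\beta_2<1$ and $c>0$, such that the following hold on problem (3).*

*(a) For every $x_1$, every finite $W$, every constant step size $\eta>0$, every $\mu>0$ and every $\beta_2\in[\bar\beta_2,1)$,*

$$\liminf_{t\to\infty}\frac{f(x_t)}t\ge c\eta\qquad\text{almost surely.}$$

*(b) Let $W=0$. For some $x_1$, with probability at least $0.99$,*

$$\|\nabla f(x_t)\|=1\qquad\text{for all }t\le T.$$

*This holds simultaneously for all horizons $T$, all nonincreasing step sizes in $(0,1]$, all $0<\mu\le1/\log(T+2)$ and all $\beta_2\in[\bar\beta_2,1]$.*

Part (a) includes runs that start at a minimizer. Part (b) covers tuning that depends on the horizon.

**Theorem 4.3 (Convergence).** *There is an absolute constant $c_0>0$ with the following property. Under Assumption 4.1, let $\ell=\log(3+Gd^4/\epsilon)$ and suppose*

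$$\lambda\alpha^{5/6}\min\Big\{d,\frac{\ell}{1-\beta_1}\Big\}\le c_0.\tag{4}$$

*Then, for every $W$, all constant $\eta,\mu,\beta_2\in(0,1]$ and all $T\ge2$,*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le C\Big[\frac1{\eta T}+\mu+\Big(\eta+\sqrt{1-\beta_2}+\frac1{\sqrt T}\Big)\log T\Big].$$

*Here $C$ depends only on $d,G,L,\epsilon,\beta_1$ and $f(x_1)-\inf f$. If $\lambda=0$, the factor $\log T$ can be omitted.*

For example, $\eta=\mu=T^{-1/2}$ and $\beta_2=1-1/T$ give $O(T^{-1/2}\log T)$. For large $T$, Theorem 4.2(b) covers this same tuning.

**Corollary 4.4 (Threshold).** *Condition (2) holds with $\gamma\ge1$ whenever*

$$\lambda\alpha^{5/6}\min\Big\{d,\frac1{1-\beta_1}\Big\}\ge1200.\tag{5}$$

*If $1-\beta_1\le1/d$, conditions (4) and (5) match up to absolute constants. In general, the instance has $G$ polynomial in $N=d/((1-\beta_1)(1-\tilde\lambda))$. For problems with that bound on $G$, the two conditions match up to a factor $O(\log(N/\epsilon))$.*

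Thus a guarantee that covers every $\beta_1$, as the LOZO-M theorem does, extends to Adam with $\beta_2\to1$ exactly up to $\lambda\asymp\alpha^{-5/6}/d$.

To see the effect of gating, take $d$ large, $\beta_1=1-1/d$ and $\tilde\lambda=c_0/d$. The choice $\alpha=1$ satisfies (4). The choice $\alpha=(c_0/1200)^6$, with the same $\tilde\lambda$, satisfies (5).

The proofs are in Appendices A and B.

## 5 EXPLICIT PARAMETER VALUES

The constant in (5) is loose, but (2) can be evaluated directly. Table 1 does so at $d=10^4$. All its computed entries increase with $d$.

**Table 1:** Values of the closed-form quantities in (2). A positive $\gamma$ implies divergence on (3) in the sense of Theorem 4.2.

| $\beta_1$ | $\lambda_{\max}$ | $(p,q)$ | $\kappa_\Sigma$ | $\kappa_H$ | $\gamma$ |
|---|---|---|---|---|---|
| 0.99 | 0.3 | (0.5, 0.5) | 15.55 | 5.31 | **1.84** |
| 0.96 | 0.5 | (0.9, 0.5) | 11.74 | 3.44 | **0.075** |
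| 0.90 | 0.85 | (1, 1) | 16.26 | 2.85 | **0.088** |
| 0.90 | 0.5 | (0.9, 0.5) | 5.04 | 2.11 | −1.44 |

The first two rows take guidance settings from the search grid of Anonymous (2026) and raise $\beta_1$. The third keeps the usual $\beta_1$ and uses stronger, ungated guidance. The last row is the strongest setting in that grid. Our results do not decide it.

## 6 CONCLUSION

A sampler and an optimizer that each converge separately can diverge together. For MAPS and ZO-Adam on one block, the worst case is governed by $\lambda\alpha^{5/6}\min\{d,1/(1-\beta_1)\}$. A logarithmic gap remains when $1-\beta_1>1/d$. We do not give an explicit value of $\bar\beta_2$, and we have not optimized the constant $C$ in Theorem 4.3.

## A DIVERGENCE ANALYSIS

Put $u=1-\tilde\lambda$ and $N=d/(hu)$. In this appendix, $O(\cdot)$ hides a fixed polynomial in $N$, and $k$ is assumed to exceed such a polynomial. Condition (2) gives $1<\kappa_H^2\le(1+\zeta)/2$. Hence $\zeta>1$ and $A_*>2$. Also $A_*\le d$.

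For a sign $\varsigma=\pm1$, the *linear model* is (3) with $f$ replaced by $\varsigma\langle g,\cdot\rangle$ and with $W=0$. Its sample gradients are

$$\Gamma_0=ke,\qquad \Gamma_1=\varsigma k^2g-(k^3-k)e.$$

Here $\hat g_t=\langle\Gamma_{\xi_t},S_t\rangle S_t$. The momentum is therefore a Markov chain that does not depend on $x_1,\eta_t,\mu$ or $\beta_2$.

**Lemma A.1 (Ergodicity).** *Let $B_r$ be the unit ball centered at $(r+2)e$.*

*(i) For each $r$ there is $p_r>0$ such that, given any past with $\|m_{t-1}\|\le r$, the law of $m_t$ dominates $p_r\,\mathrm{Unif}(B_r)$. This holds for (3) and for both linear models.*

*(ii) Each linear model has a unique stationary law $\nu$, which has all moments. From any initial law, time averages of stationary-integrable functions of finitely many consecutive states converge almost surely to their stationary means.*

*Proof.* Since $\mathbb E(1-\lambda b_t)=u$, with conditional probability at least $u/2$ we have $1-\lambda_t\ge u/2$. Then $S_t$ is Gaussian, with variance parameter in $[u/2,1]$ and mean of norm at most $\sqrt d$. Thus its conditional law, jointly with $\xi_t=0$, dominates a fixed positive continuous density.

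The map $S\mapsto hk\langle e,S\rangle S$ is a diffeomorphism of the half-space $\{\langle e,\cdot\rangle>0\}$. The sets $B_r-\beta m$, for $\|m\|\le r$, lie in one compact subset of this half-space. This proves (i).

We also have $\mathbb E[\|m_t\|\mid m_{t-1}]\le\beta\|m_{t-1}\|+3hkd$. By Harris' theorem (Hairer & Mattingly, 2011), such a drift bound together with minorization on every sublevel set gives a unique stationary law, and convergence to it in total variation from every state. The moment bounds from (1) pass to the limit. The stationary chain is ergodic, so Birkhoff's theorem applies to it. Convergence in total variation transfers this shift-invariant conclusion to every initial law. ∎

We estimate $\nu$ through an auxiliary chain. Start from $m_0\sim\nu$ and use only the sample $\xi=0$. Let $J$ be independent and uniform on $\{k,\dots,2k-1\}$. Write

$$m=m_J,\qquad S=S_{J+1},\qquad s=\langle e,S\rangle,\qquad \sigma=\mathbb Es^2.$$

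The stationary chain sees a rare sample in its first $2k$ steps with probability at most $2/k$, independently of the Gaussian draws. By (1), moments of $S$ of degree at most four therefore differ from their stationary values by $O(1/k)$. Moreover,

$$\mathbb E\|m_j\|\le3kd\quad(j\ge0),\qquad \mathbb E\|m_j\|^2\le\beta^jO(k^4)+O(k^2)=O(k^2)\quad(j\ge k),\tag{6}$$

where we used $k^2\beta^k\le h^{-2}$.

**Lemma A.2 (Alignment with the frequent sample).** *For some $\zeta'\ge\zeta-O(1/k)$,*

$$\sigma=1+\alpha\zeta',\qquad \mathbb Es^4\ge\alpha(1+\zeta')^2,\qquad \mathbb E[s^2\|S\|^2]\le(d+4)\sigma.$$

*Proof.* Let $a=\langle e,P_J\rangle$, $A=\mathbb Ea^2$, $\lambda'=\lambda_{J+1}$ and $u'=\mathbb E(1-\lambda')\ge u$. Then $\sigma=u'+\tilde\lambda A$. Given $m$ and $\lambda'$, the component $s$ is independent of the rest of $S$. Consequently,

$$\mathbb E[s^2\|S\|^2]=d\sigma+\mathbb E\big[2(1-\lambda')^2+4\lambda'(1-\lambda')a^2\big]\le d\sigma+u'(2+4\tilde\lambda A).\tag{7}$$

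The Gaussian identity here also appears in Lemma B.1 of Anonymous (2026). Inequality (7) gives the third claim.

Average the recursions for $\langle e,m_j\rangle$ and $\|m_j\|^2$ over $j=k,\dots,2k-1$. Using (6) for the boundary terms, we get

$$\mathbb E\langle e,m\rangle/k=\sigma+O(1/k),$$

$$(1+\beta)\,\mathbb E\|m\|^2/k^2=2\beta\,\mathbb E[s\langle m,S\rangle]/k+h\,\mathbb E[s^2\|S\|^2]+O(1/k).$$

When $\|m\|>\epsilon$, we have $\mathbb E[s\langle m,S\rangle\mid m]=(u+\tilde\lambda d)\langle e,m\rangle$ and $a\|m\|=\sqrt d\,\langle e,m\rangle$. The event $\|m\|\le\epsilon$ contributes $O(1/k)$ after division by $k$. Cauchy–Schwarz thus gives

$$d\sigma^2\le A\,\mathbb E\|m\|^2/k^2+O(1/k).$$

Combine these relations with (7) and divide by $\sigma\ge u$:

$$(1+\beta)d(u'+\tilde\lambda A)\le A\Big[2\beta(u+\tilde\lambda d)+hd+\frac{hu'(2+4\tilde\lambda A)}\sigma\Big]+O(1/k).$$

Subtract $(1+\beta)d\tilde\lambda A$ and divide by $u'\ge u$. This leaves

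$$(1+\beta)d\le A(2\beta+hd)+\frac{hA(2+4\tilde\lambda A)}\sigma+O(1/k).$$

Since $\sigma\ge\min\{1,A\}$ and $\sigma\ge\tilde\lambda A$, the fraction is at most $6h\max\{1,A\}$. Hence $\max\{1,A\}\ge A_*-O(1/k)$. As $A_*>2$, we obtain $A\ge A_*-O(1/k)$.

Finally, set $\zeta'=\mathbb E[s^2\mid b_{J+1}=1]-1\ge\lambda(A-1)$. The first claim follows from this definition, and the second from Jensen's inequality. ∎

**Lemma A.3 (Symmetry in the other directions).** *Let $\Pi=I-ee^\top$. For $\psi=1$ and for $\psi=s^2$,*

$$\mathbb E[\psi SS^\top]=\mathbb E[\psi s^2]\,ee^\top+\frac{\mathbb E[\psi\|\Pi S\|^2]}{d-1}\,\Pi+O(k^{-1/4}).$$

*Proof.* Let $z_j=\Pi m_j/\|\Pi m_j\|$. If $\Pi m_j=0$, keep the previous direction, or choose any unit vector in $e^\perp$ when $j=0$. Decompose

$$U_j=\langle U_j,e\rangle e+\langle U_j,z_{j-1}\rangle z_{j-1}+\chi_jV_j,$$

where $\chi_j\ge0$ and $V_j$ is uniform on the unit sphere of $\{e,z_{j-1}\}^\perp$. The three scalar coefficients are independent of $V_j$ and of the past.

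Let $\mathcal S$ be generated by $m_0$, all the gates $b_j$ and all these coefficients. By induction, $\langle e,m_j\rangle$ and $\|\Pi m_j\|$ are $\mathcal S$-measurable. Furthermore,

$$z_j=\cos\theta_j\,z_{j-1}+\sin\theta_j\,V_j$$

with $\mathcal S$-measurable $\theta_j$. At step $j$, the quantities $\mathbb E[z\mid\mathcal S]$ and $\mathbb E[zz^\top-\Pi/(d-1)\mid\mathcal S]$ are multiplied by

$$\cos\theta_j\qquad\text{and}\qquad\cos^2\theta_j-\frac{\sin^2\theta_j}{d-2},$$

respectively. Both factors have modulus at most $1-\frac12\sin^2\theta_j$.

The vector $S_{j+1}$ is a combination of $e,z_j,V_{j+1}$ with $\mathcal S$-measurable coefficients. By (1) and the independence of $U_{j+1}$ from the past, it suffices to prove

$$\mathbb E\prod_{j=1}^k\big(1-\tfrac12\sin^2\theta_j\big)=O(k^{-1/4}).\tag{8}$$

Call step $j$ *moderate* if $\|m_{j-1}\|\le k^{5/4}d$. Given the past, with probability at least $(u/2)(0.3\cdot0.6-0.1)$ we have

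$$1-\lambda_j\ge u/2,\qquad|\langle e,S_j\rangle|\ge\sqrt{u/2},\qquad\chi_j\ge1,\qquad\|U_j\|^2\le10d.$$

At a moderate step this event gives $\|m_j\|\le12k^{5/4}d$, and so

$$|\sin\theta_j|\ge\frac{hk|\langle e,S_j\rangle|\sqrt{1-\lambda_j}\,\chi_j}{\|m_j\|}\ge\frac1{24Nk^{1/4}}.$$

The corresponding factor in (8) thus has conditional mean at most $\exp(-\delta)$, where $\delta=c'N^{-3}k^{-1/2}$ and $c'>0$ is absolute. Let $n_k$ count the moderate steps up to $k$. Then the product in (8), multiplied by $\exp(\delta n_k)$, has mean at most one. By (6) and Markov's inequality, $\Pr(n_k<k/2)\le6k^{-1/4}$. The left side of (8) is therefore at most $6k^{-1/4}+\exp(-\delta k/2)=O(k^{-1/4})$. ∎

In the stationary linear model, define

$$\Sigma=\mathbb E[S_tS_t^\top],\qquad \bar v=\mathbb E\hat g_t^2,\qquad \bar H=\operatorname{diag}\frac1{\sqrt{\bar v}+\epsilon}.$$

Every coordinate of $\bar v$ is positive. Since $\xi_t$ is independent of $S_t$, we have $\mathbb Em_t=\mathbb E\hat g_t=\varsigma\Sigma g$.

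**Lemma A.4 (The mean update ascends).** *For some $k$ polynomial in $N$ and $1/\gamma$, both linear models satisfy $g^\top\bar H\Sigma g<0$.*

*Proof.* The formulas for $\Gamma_0,\Gamma_1$ give $\bar v_i/k^4=\mathbb E[s^2S_i^2]+O(1/k)$, where $S_i$ is the $i$th coordinate of $S$. Uniqueness of $\nu$ and permutation symmetry give $\bar v_2=\dots=\bar v_d$. By Lemmas A.2 and A.3,

$$\frac{\bar v_1}{k^4}\ge\frac{\alpha(1+\zeta')^2}2-O(k^{-1/4}),\qquad \frac{\bar v_2}{k^4}\le\frac{d+4}{d-1}(1+\alpha\zeta')+O(1/k).$$

The ratio of the main terms increases with $\zeta'$ and equals $\kappa_H^2$ at $\zeta'=\zeta$. Both main terms are bounded below by positive absolute constants. With $\tau=\sqrt{\kappa_H}$, we conclude that

$$\varrho:=\bar H_{11}/\bar H_{22}\le\tau^{-2}+O(k^{-1/4}).$$

Up to $O(k^{-1/4})$, the matrix $\Sigma$ equals $\sigma ee^\top+\sigma_\perp\Pi$. Here $\sigma\ge\kappa_\Sigma-O(1/k)$ and $\sigma_\perp=(d-\sigma)/(d-1)\in[0,1]$. Computing in the basis $(e_1\pm e_\circ)/\sqrt2$ yields

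$$\begin{aligned}\frac{2(1+\tau^2)}{\bar H_{22}}\,g^\top\bar H\Sigma g&=\sigma(\tau-1)(\varrho\tau-1)+\sigma_\perp(\tau+1)(\varrho\tau+1)+O(k^{-1/4})\\&\le\frac{(\tau+1)^2-\kappa_\Sigma(\tau-1)^2}\tau+O(k^{-1/4})\\&\le-\gamma+O(k^{-1/4}).\end{aligned}$$

The last line uses $\sqrt{\kappa_\Sigma}(\tau-1)-(\tau+1)=\gamma$. ∎

Fix this $k$. Choose $c>0$ so that $-g^\top\bar H\Sigma g\ge4c$ for both signs.

**Lemma A.5 (Ascent along trajectories).** *There is $\bar\beta_2<1$ with the following property. Run either linear model from any bounded random $m_0$, and put $Y_j=-\varsigma\langle g,H_jm_j\rangle/(1-\beta^j)$. There is an almost surely finite $Z\ge0$ such that, for all $t$ and all $\beta_2\in[\bar\beta_2,1]$,*

$$\sum_{j=1}^tY_j\ge2ct-Z,\qquad|\langle g,S_t\rangle|\le Z+c\log(t+1).$$

*Proof.* The second bound follows from $|\langle g,S_t\rangle|\le\sqrt d+|\langle g,U_t\rangle|$ and Borel–Cantelli. By Lemma A.1, the time average of $-\varsigma\langle g,\bar Hm_j\rangle$ tends to at least $4c$. It remains to replace $\bar H$ by $H_j$, uniformly in $\beta_2$.

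Let $X_j=\hat g_j^2-\bar v$ for $j\ge1$, and $X_j=0$ otherwise. Write $|X|_t=(\sum_{j\le t}\|X_j\|^2)^{1/2}$. Then $\hat v-\bar v=\Omega X$, where $\Omega=(\omega_{t,j})$. Since $\omega_{t,j}\le(1-\beta_2)\beta_2^{t-j}+1/t$, Young's and Hardy's inequalities show that $\Omega$ has norm at most $3$ on $\ell^2$.

For an integer $n$, define

$$\bar X_j=\frac1n\sum_{i=0}^{n-1}X_{j-i},\qquad Q_j=\sum_{i=0}^{n-1}\frac{n-1-i}nX_{j-i}.$$

Then $X_j=\bar X_j+Q_j-Q_{j-1}$ and $|Q|_t\le\frac n2|X|_t$. Summation by parts gives

$$\hat v_j-\bar v=(\Omega\bar X)_j+\omega_{j,j}\Big[Q_j-(1-\beta_2)\sum_{i<j}\beta_2^{j-1-i}Q_i\Big].$$

For $j\ge t_0:=1/(1-\bar\beta_2)$ we have $\omega_{j,j}\le2(1-\bar\beta_2)$. Also $\|H_j-\bar H\|\le C_0\|\hat v_j-\bar v\|$, with $C_0=\epsilon^{-2}(\min_i\bar v_i)^{-1/2}$. Hence

$$\sum_{t_0\le j\le t}\|H_j-\bar H\|\,\|m_j\|\le C_0\,|m|_t\,\big(3|\bar X|_t+2n(1-\bar\beta_2)|X|_t\big).$$

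The right side does not depend on $\beta_2$. Since $\hat g_j=(m_j-\beta m_{j-1})/h$, Lemma A.1 shows that the right side, divided by $t$, has a deterministic almost sure limit. By the mean ergodic theorem, the stationary value of $\mathbb E\|\bar X_n\|^2$ tends to zero with $n$. Choosing first $n$ and then $\bar\beta_2$ therefore makes this limit at most $c$.

The indices $j<t_0$ and the factors $1/(1-\beta^j)$ contribute at most

$$\epsilon^{-1}\sum_{j<t_0}\|m_j\|+(h\epsilon)^{-1}\sum_j\beta^j\|m_j\|,$$

which is finite almost surely. ∎

**Proof of Theorem 4.2.** Let $y_t=\langle g,x_t\rangle$. Step $t$ on (3) agrees with the linear model of sign $\varsigma$ whenever

$$\varsigma y_t\ge1+\mu|\langle g,S_t\rangle|.\tag{9}$$

*Part (b).* Take $\varsigma=1$ and use the same random draws in both processes. While they agree, Lemma A.5 and Abel summation give

$$y_t\ge y_1+2c\sum_{j<t}\eta_j-\eta_1Z\ge y_1-Z.$$

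For $t\le T$ we also have $\mu|\langle g,S_t\rangle|\le Z+c$. On the event $y_1\ge1+c+2Z$, induction gives (9) for all $t\le T$, and hence $\|\nabla f(x_t)\|=1$. This event does not depend on the tuning. Its probability is at least $0.99$ when $y_1$ is large.

*Part (a).* Let $\mathcal E$ be the asserted event and fix $r$. We claim that $\Pr(\mathcal E\mid\mathcal F_t)$ has a positive lower bound, uniform in $t$ and $x_{t+1}$, whenever $t\ge W$ and $\|m_t\|+\|\hat v_t\|\le r$.

First we move $y$ far from zero. We have $\langle e,g\rangle>0$, and all coordinates of $g$ are nonzero. So there is a closed ball around $g$ on which each coordinate of $k\langle e,S\rangle S$ has the sign of the corresponding coordinate of $g$. By the proof of Lemma A.1, the event that $\xi_j=0$ and $S_j$ lies in this ball has conditional probability bounded below.

During any run of such steps, $\|m\|$ and $\|\hat v\|$ stay below some $r'\ge r$ that does not depend on the length of the run. After boundedly many steps, the coordinates of $m$ have the signs of $g$ and are bounded away from zero. Each further step then lowers $y$ by at least a fixed amount. So for any prescribed level, either $|y|$ already exceeds it, or a run of bounded length makes it do so.

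Apply Lemma A.1(i) for one more step, which changes $y$ and $\hat v$ by bounded amounts. Thus, for every $y_*$, with probability bounded below we reach a time $t'$ at which

$$\varsigma y_{t'+1}\ge y_*,\qquad m_{t'}\sim\mathrm{Unif}(B_{r'}),\qquad\|\hat v_{t'}\|\le r''.$$

The sign $\varsigma$ is determined before this last step, and $r''$ does not depend on $y_*$.

Restart the linear model of sign $\varsigma$ from $m_{t'}$ with the same subsequent draws, and mark its variables by primes. While the processes agree, $\hat v_{t'+j}$ is a convex combination of $\hat v_{t'}$ and $\hat v'_j$, with weight at most $\beta_2^j$ on the former. The total discrepancy between the true increments of $\varsigma y/\eta$ and the $Y'_j$ is therefore at most

$$Z'=\sum_{j\ge1}\|m'_j\|\Big[\frac{\beta^j}{h\epsilon}+\frac{\beta_2^{j/2}(r''+\|\hat v'_j\|)^{1/2}}{h\epsilon^2}\Big],$$

which has finite mean. While the processes agree, we thus have

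$$\varsigma y_{t'+1+j}\ge y_*+\eta(2cj-Z-Z').$$

For each sign, the law of $(Z,Z')$ does not depend on $t'$ or $y_*$. For large $y_*$, with probability at least $1/2$ the right side exceeds $1+\mu(Z+c\log(j+2))$ for all $j\ge0$. Then (9) holds forever and $\mathcal E$ occurs. This proves the claim.

By Lévy's zero–one law, $\mathcal E$ holds almost surely on the event that $\|m_t\|+\|\hat v_t\|\le r$ infinitely often. These norms have bounded means by (1). Fatou's lemma shows that almost surely this event occurs for some integer $r$. ∎

**Proof of Corollary 4.4.** Let $D=\min\{d,1/h\}$. Under (5), $D\ge1200$ and $A_*-1\ge D/6-1\ge D/12$. Hence $\zeta\ge100\,\alpha^{-5/6}$. Both $\kappa_\Sigma$ and $\kappa_H$ increase with $\zeta$, so we may evaluate them at this lower bound. Put $x=\alpha\zeta=100\,\alpha^{1/6}\le100$. Then

$$\kappa_H^2\ge\frac{100^6}{3x^4(1+x)}\ge16,\qquad\sqrt{\kappa_\Sigma}-1\ge\frac x{2\sqrt{1+x}}.$$

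Since $\sqrt{\kappa_H}-1\ge\sqrt{\kappa_H}/2$, we obtain

$$\gamma+2\ge\frac{1000}{4\cdot3^{1/4}\cdot101^{3/4}}>3.$$

So $G=2k^3$ is polynomial in $N$, and $\ell=O(\log(N/\epsilon))$ with an absolute implied constant. If $h\le1/d$, the minima in (4) and (5) both equal $d$. ∎

## B CONVERGENCE ANALYSIS

Assumption 4.1 is in force, and $O(\cdot)$ now hides the quantities allowed in the constant $C$ of Theorem 4.3. Since $\|\hat g_t\|\le G\|S_t\|^2$, every fixed moment of $S_t,\hat g_t,m_t$ and $\hat v_t$ is $O(1)$. Let $D_\ell=\min\{d,\ell/h\}$.

**Lemma B.1 (Limited alignment).** *There are absolute constants $c_1>0$ and $C_1\ge1$ such that the following holds if $\tilde\lambda D_\ell\le c_1$. For some positive integer $K=O(\log T)$, every $s\ge0$ and every $\mathcal F_s$-measurable unit vector $w$,*

$$\mathbb E[\langle w,P_{s+K-1}\rangle^4\mid\mathcal F_s]\le M^2\quad\text{on }\{\|m_s\|\le T\},\qquad M:=C_1D_\ell.$$

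*Proof.* Let $n=\lceil\ell/h\rceil$ and $a_j=\langle w,P_j\rangle$. If $n\ge d/64$, the bound $a_j^2\le d$ suffices. Assume $n<d/64$, so that $n\le2D_\ell$. Condition on $\mathcal F_s$ throughout. For some $K_0=O(\log T)$ and all $j\ge s+K_0$,

$$\mathbb E\|m_j\|\le\beta^{j-s}T+Gd\le2Gd.$$

Fix $t\ge s+K_0+n$. All sums below run over $t-n<j\le t$. Put

$$\Lambda=\sum\lambda_j,\qquad\Psi=\sum\lambda_ja_{j-1}^2.$$

Let $\mathcal G$ be the event that $\beta^n\|m_{t-n}\|\le\epsilon/\sqrt d$ and that the matrix with columns $U_j$ has least singular value at least $\frac34\sqrt d$. A standard Gaussian $d\times n$ matrix satisfies

$$\Pr(\sigma_{\min}\le\sqrt d-\sqrt n-x)\le\exp(-x^2/2)$$

(Davidson & Szarek, 2001). With Markov's inequality this gives $\Pr(\mathcal G^c)\le2d^{-5/2}+\exp(-d/128)$.

We bound $a_t$ on $\mathcal G$. We may assume $\|m_t\|>\epsilon$, since otherwise $a_t=0$.

*Case 1: $\Lambda\le1/16$.* The matrix with columns $\sqrt{\lambda_j}P_{j-1}$ has norm at most $\sqrt{d\Lambda}$. The matrix with columns $S_j$ therefore has least singular value at least

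$$\sqrt d\,\Big(\tfrac34\sqrt{\tfrac{15}{16}}-\tfrac14\Big)\ge\frac{\sqrt d}3.$$

The vector $m_t-\beta^nm_{t-n}$ is a combination of the $S_j$ and has norm at most $2\|m_t\|$. Its coefficient vector thus has norm at most $6\|m_t\|/\sqrt d$. It follows that $|a_t|\le1+6(\sum\langle w,S_j\rangle^2)^{1/2}$, and so

$$a_t^2\le2+144\sum\langle w,U_j\rangle^2+144\Psi.$$

*Case 2: $\Lambda>1/16$.* Let $z_j=m_j/\|m_j\|$, keeping the previous direction when $m_j=0$, with $z_0$ an arbitrary unit vector. Let $V_j$ be the normalized projection of $U_j$ onto $z_{j-1}^\perp$. Since $z_j\in\operatorname{span}(z_{j-1},V_j)$,

$$\langle w,z_j\rangle^2\le\langle w,z_{j-1}\rangle^2+\langle w,V_j\rangle^2.$$

Hence $a_t^2\le a_{i-1}^2+d\sum\langle w,V_j\rangle^2$ for every index $i$ in the window with $\lambda_i>0$. Averaging with weights $\lambda_i/\Lambda$ gives

$$a_t^2\le16\Psi+d\sum\langle w,V_j\rangle^2.$$

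Now put $M_j=(\mathbb Ea_j^4)^{1/2}$. Both $\langle w,U_j\rangle^2$ and $d\langle w,V_j\rangle^2$ have $L^2$ norm at most $2$. Moreover,

$$0\le\Psi\le\tilde\lambda\sum a_{j-1}^2+\lambda\sum(b_j-\alpha)a_{j-1}^2,$$

and the last sum has orthogonal terms. Therefore

$$\|\Psi\|_{L^2}\le\Big(\tilde\lambda n+\sqrt{\tilde\lambda n}\Big)\max_{t-n\le j<t}M_j.$$

The event $\mathcal G^c$ contributes at most $d\Pr(\mathcal G^c)^{1/2}$ to $M_t$, which is bounded by an absolute constant. For small $c_1$ and an absolute constant $C_2$, we obtain

$$M_t\le C_2n+\tfrac12\max_{t-n\le j<t}M_j.$$

Starting from $M_j\le d$ and iterating over $\lceil\log_2d\rceil$ windows gives $M_t\le2C_2n+1$. ∎

By taking $c_0$ small in (4), we may assume that Lemma B.1 applies and that $\vartheta:=\alpha^{5/6}\lambda M\le1/20$. In particular, $\tilde\lambda\le\tilde\lambda M\le1/20$. Define

$$B=4+\alpha\lambda^2M^2,\qquad\delta_t=\eta+\sqrt{1-\beta_2+1/t}.$$

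We have $\hat v_t-\hat v_{t-1}=\omega_{t,t}(\hat g_t^2-\hat v_{t-1})$ and $\|H_t-H_{t-1}\|\le\epsilon^{-2}\|\hat v_t-\hat v_{t-1}\|_\infty^{1/2}$, where $\hat v_0=0$. Together with smoothness, this gives the following bounds in every fixed $L^p$:

$$x_{t+1}-x_t=O(\eta),\qquad H_t-H_{t-1}=O(\delta_t),\qquad\hat g_t=\langle\nabla F(x_t;\xi_t),S_t\rangle S_t+O(\mu).\tag{10}$$

**Lemma B.2 (Conditioning of the preconditioner).** *For $1\le t\le T$, except with probability $O(\mu+K\delta_t)$,*

$$\|m_t\|\le T,\qquad\operatorname{cond}(H_t)\le2\sqrt B,\qquad H_t\succeq\frac I{G\sqrt B+2\epsilon}.\tag{11}$$

*Proof.* For $j>K$, define

$$X_{j,i}=\langle\nabla F(x_{j-K};\xi_j),S_j\rangle^2S_{j,i}^2,\qquad R_j=\mathbb E_\xi\|\nabla F(x_{j-K};\xi)\|^2.$$

On $\{\|m_{j-K}\|\le T\}$, Lemma B.1 gives, for every unit vector $w$,

$$\mathbb E[\langle w,S_j\rangle^4\mid\mathcal F_{j-K}]\le3+6\tilde\lambda M+\alpha\lambda^2M^2\le B.$$

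In the other direction, fix a vector $\Gamma$ and condition on $\mathcal F_{j-1}$ and $b_j$. The centered quadratic part of $\langle\Gamma,S_j\rangle S_{j,i}$, as a polynomial in $U_j$, is orthogonal to its affine part. It has variance $(1-\lambda_j)^2(\|\Gamma\|^2+\Gamma_i^2)$. Averaging over $b_j$ gives at least $(1-\tilde\lambda)^2\|\Gamma\|^2\ge\|\Gamma\|^2/2$.

Since $\xi_j$ is independent of $S_j$ and the past, these two estimates and Cauchy–Schwarz yield

$$R_j/2\le\mathbb E[X_{j,i}\mid\mathcal F_{j-K}]\le BR_j\qquad\text{on }\{\|m_{j-K}\|\le T\}.$$

Set

$$\tilde v_{t,i}=\sum_{K<j\le t}\omega_{t,j}\mathbf 1\{\|m_{j-K}\|\le T\}\,\mathbb E[X_{j,i}\mid\mathcal F_{j-K}].$$

Then $\max_i\tilde v_{t,i}\le2B\min_i\tilde v_{t,i}$ and $\max_i\tilde v_{t,i}\le BG^2$.

The difference $\hat v_{t,i}-\tilde v_{t,i}$ consists of

$$\sum_{K<j\le t}\omega_{t,j}\big(X_{j,i}-\mathbb E[X_{j,i}\mid\mathcal F_{j-K}]\big)$$

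and a remainder. Terms of this sum that are at least $K$ apart are orthogonal, so its second moment is $O(K\omega_{t,t})$. By (10) and $\Pr(\|m_j\|>T)=O(1/T)$, the remainder has $L^1$ norm $O(\mu+K\eta+K\omega_{t,t}+1/T)$.

Thus, except with probability $O(\mu+K\delta_t)$, we have $\|m_t\|\le T$ and $\|\hat v_t-\tilde v_t\|_\infty\le\epsilon^2/4$. On this event,

$$\sqrt{\tilde v_{t,i}}+\epsilon/2\le\sqrt{\hat v_{t,i}}+\epsilon\le\sqrt{\tilde v_{t,i}}+3\epsilon/2.$$

This gives the lower bound on $H_t$, and $\operatorname{cond}(H_t)\le\max\{\sqrt{2B},3\}\le2\sqrt B$. ∎

**Proof of Theorem 4.3.** Write $\nabla_t=\nabla f(x_t)$ and $r_t=H_{t-1}\nabla_t$. Smoothness and (10) give

$$\mathbb E\langle r_t,m_t\rangle\le\eta^{-1}\,\mathbb E[f(x_t)-f(x_{t+1})]+O(\delta_t+\beta^t).$$

We have $\hat g_t=m_t+(\beta/h)(m_t-m_{t-1})$ and $\|r_{t+1}-r_t\|_{L^2}=O(\delta_t)$. Summation by parts therefore yields

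$$\sum_{t=1}^T\mathbb E\langle r_t,\hat g_t\rangle\le O\Big(\frac1\eta+\sum_{t=1}^T\delta_t\Big).\tag{12}$$

Let $t=s+K$ with $1\le s\le T-K$. Since $r_t$ is $\mathcal F_{t-1}$-measurable, averaging over $\xi_t$ and using (10) gives

$$\mathbb E\langle r_t,\hat g_t\rangle=\mathbb E\big[\langle H_s\nabla_s,S_t\rangle\langle\nabla_s,S_t\rangle\big]+O(\mu+K\delta_s).$$

Suppose (11) holds at time $s$. By Lemma B.1, the conditional mean of the bracket given $\mathcal F_s$ is at least

$$(1-\tilde\lambda)\nabla_s^\top H_s\nabla_s-\tilde\lambda M\,\|H_s\nabla_s\|\,\|\nabla_s\|\ge\Big(1-\tilde\lambda-\tilde\lambda M\sqrt{\operatorname{cond}(H_s)}\Big)\nabla_s^\top H_s\nabla_s.$$

The exponent $5/6$ enters in the estimate

$$\tilde\lambda M\sqrt{\operatorname{cond}(H_s)}\le\sqrt2\,\alpha\lambda M\,(4+\alpha\lambda^2M^2)^{1/4}\le2\vartheta+\sqrt2\,\vartheta^{3/2}\le\tfrac14.$$

When (11) fails, the conditional mean is $O(1)$ in absolute value. Lemma B.2 thus implies

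$$\mathbb E\langle r_{s+K},\hat g_{s+K}\rangle\ge\frac{\mathbb E\|\nabla_s\|^2}{2(G\sqrt B+2\epsilon)}-O(\mu+K\delta_s).$$

Sum over $s$ and apply (12). The first and last $K$ indices contribute $O(K)$, so

$$\sum_{s=1}^T\mathbb E\|\nabla_s\|^2=O\Big(\frac1\eta+T\mu+K\sum_{s=1}^T\delta_s\Big).$$

The theorem follows from $\sum_s\delta_s\le T\eta+T\sqrt{1-\beta_2}+2\sqrt T$ and $K=O(\log T)$. If $\lambda=0$, Lemma B.1 is not needed and the argument holds with $K=1$. ∎
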